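\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FD}{\mathcal{D}}
\newcommand{\rul}{\leftarrow}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\DL}{\mathit{DL}}
\newcommand{\lfd}[1]{\left\lfloor\begin{array}{l}#1\end{array}\right\rfloor}
\newcommand{\gfd}[1]{\left\lceil\begin{array}{l}#1\end{array}\right\rceil}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{One Level Mapping Suffices: A One-to-One Reduction\\ of Finite-Domain FO(FD) to Difference Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a ground fixpoint definition of any nesting depth has, for each interpretation of its open atoms, a canonical level mapping with a single small integer per atom. This yields a reduction from FO(FD) over finite domains to difference logic that is one-to-one on models once a ground variable is set to zero. A ground theory of size $N$ with $n$ rules is reduced to a theory of size $O(N+n\log n)$ with constants $-1$, $0$ and $1$. We also prove an $\Omega(n\log n)$ lower bound for translations that encode each dependency locally and use polynomially bounded integers. It holds even if the translation preserves only satisfiability and may add an arbitrary formula that is independent of the rule bodies.
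\end{abstract}

\section{Introduction}

A common way to compute with rule-based languages is to translate them into a logic for which solvers exist. For normal logic programs, difference logic is a particularly good target. One integer \emph{level} per atom excludes circular derivations, and the levels can be constrained so that each stable model has just one level mapping \cite{Niemela,JNS}. Such a translation supports the enumeration and counting of models as well as the search for one.

Hou, De Cat and Denecker \cite{HDD} extended the level mapping approach to FO(FD), classical logic with arbitrarily nested least and greatest fixpoint definitions. Their main computational theorem is a satisfiability-preserving reduction to difference logic over finite domains. It uses a separate level mapping for every nested definition, and its size grows with the nesting depth.\footnote{They describe the growth as exponential. The constraints as printed have total size $O(Nd)$ for a ground theory of size $N$ and nesting depth $d$, and we compare with this smaller bound.} It is not one-to-one: they give stronger constraints that reduce the number of redundant models, without claiming to remove them.

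Ground fixpoint definitions correspond to parity games, and work on these games offers other encodings. The difference logic encoding of Heljanko, Kein\"anen, Lange and Niemel\"a \cite{HKLN} has size $O(md)$ for $m$ edges and $d$ priorities. The succinct progress measures of Jurdzi\'nski and Lazi\'c \cite{JL} shorten the labels that must be compared along each edge to $O(\log n\log d)$ bits, where $n$ is the number of vertices. Neither kind of certificate is unique. Unique certificates are known from Jurdzi\'nski's proof that parity games are in UP \cite{J98}, but they consist of numbers whose length grows at least linearly with $d$. We obtain uniqueness with small numbers and with no dependence on the depth.

\begin{enumerate}
\item For each interpretation of its open atoms, a ground fixpoint definition has exactly one ordering of its atoms and the two truth values that satisfies a simple condition on intervals. The true atoms are those above a certain gap in this ordering (Theorem~\ref{thm:canonical}).
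\item A ground theory of size $N$ with $n$ rules reduces to a difference logic theory of size $O(N+n\log n)$ with constants in $\{-1,0,1\}$. Its models correspond one-to-one to those of the original, up to the unavoidable common shift of all integer variables (Theorem~\ref{thm:main}).
\item Every \emph{local} translation with polynomially bounded integers has size $\Omega(n\log n)$ on some definition of size $O(n)$ (Theorem~\ref{thm:lower}). A local translation consists of one formula per dependency, over the variables of the two atoms concerned, and an arbitrary formula that does not depend on the rule bodies. A relaxation of our reduction is local and attains the bound.
\end{enumerate}

Section~\ref{sec:fd} recalls the logic, and Section~\ref{sec:levels} introduces the level mapping. Section~\ref{sec:sat} gives the reduction and Section~\ref{sec:lower} the lower bound. Applications follow in Section~\ref{sec:app}, and Section~\ref{sec:con} discusses related work and the limits of the results.

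\section{FO(FD) and its propositional fragment}\label{sec:fd}

We follow \cite{HDD}. Since domains will be finite, we only need the details of the propositional fragment PC(FD). Intervals $[a,b]$ are sets of integers and logarithms are binary. In size bounds we assume $n\geq2$.

\subsection{Syntax}

A \emph{rule} has the form $p\rul\varphi_p$, where $p$ is an atom and the body $\varphi_p$ is built from literals, $\Tr$ and $\Fa$ by binary $\land$ and $\lor$.

\begin{definition}
A \emph{least fixpoint definition} (LFD) is an expression $\lfloor\mathcal R,\FD_1,\dots,\FD_k\rfloor$, and a \emph{greatest fixpoint definition} (GFD) is an expression $\lceil\mathcal R,\FD_1,\dots,\FD_k\rceil$. Here $\mathcal R$ is a finite set of rules, $k\geq 0$, and each subdefinition $\FD_j$ is an LFD or a GFD. The heads of $\mathcal R$ are the \emph{local} atoms, the heads of rules at any depth are the \emph{defined} atoms, and all other atoms are \emph{open}. Each defined atom must have exactly one rule and occur only positively in bodies. An atom defined in $\FD_j$ must not occur in $\FD_{j'}$ for $j'\neq j$.
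\end{definition}

A PC(FD) \emph{theory} is a finite set of propositional formulas and fixpoint definitions. The \emph{size} of a formula or theory is its number of symbol occurrences.

\subsection{Semantics}

We identify an interpretation with its set of true atoms. The \emph{value} $\FD(O)$ of a definition $\FD$ under an interpretation $O$ of its open atoms is defined by induction on the nesting. For a set $J$ of local atoms, let $K(J)$ be the union of the values of $\FD_1,\dots,\FD_k$ under $O\cup J$. Let $\Gamma(J)$ be the set of local atoms whose bodies hold in $O\cup J\cup K(J)$. By positivity, $K$ and $\Gamma$ are monotone. Then $\FD(O)=J\cup K(J)$, where $J$ is the least fixpoint of $\Gamma$ for an LFD and the greatest fixpoint for a GFD. An interpretation with open part $O$ is a \emph{model} of $\FD$ if its set of true defined atoms is $\FD(O)$.

The \emph{dual} of $\FD$ is obtained by exchanging $\land$ with $\lor$, $\Tr$ with $\Fa$ and LFDs with GFDs, and negating the open literals. Complementation exchanges least and greatest fixpoints. Hence, by induction, the value of the dual is the complement of $\FD(O)$ among the defined atoms.

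From now on the defined atoms are numbered $p_1,\dots,p_n$ so that the local atoms of every nested definition come after the atoms defined in its subdefinitions. We write $\varphi_i$ for the body of $p_i$. The \emph{sign} $s_i$ is $1$ if $p_i$ is local to a GFD and $-1$ if it is local to an LFD. Cycles in graphs are always simple.

The next lemma is the soundness half of the usual game semantics \cite{EJ}. We prove it for the present form of nesting.

\begin{lemma}\label{lem:just}
Consider a directed graph on a set $X$ of defined atoms. Suppose that, for each $p\in X$, the successors of $p$ occur in $\varphi_p$ and together with $O$ make $\varphi_p$ true. If the highest-numbered atom on every cycle has sign $1$, then $X\subseteq\FD(O)$.
\end{lemma}

\begin{proof}
We use induction on the nesting. Applied to the subdefinitions, the induction hypothesis gives the following for every set $J$ of local atoms.
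\begin{quote}
$(*)$ If $Y\subseteq X$ contains no local atom and all successors of its members lie in $Y\cup J$, then $Y\subseteq K(J)$.
\end{quote}
Let $X_0$ be the set of local atoms in $X$, and let $J$ be the fixpoint that defines $\FD(O)$. By $(*)$ with $Y=X\setminus X_0$, it suffices to show $X_0\subseteq J$.

If $\FD$ is a GFD, then $(*)$ gives $X\subseteq X_0\cup K(X_0)$. So $X_0\subseteq\Gamma(X_0)$, and hence $X_0\subseteq J$.

If $\FD$ is an LFD, no cycle meets $X_0$. Suppose that $X_0\setminus J$ is nonempty. Choose $p$ in this set from which no nonempty path leads back into the set. Let $Y$ consist of the non-local atoms reachable from $p$. By $(*)$ we have $Y\subseteq K(J)$, so all successors of $p$ lie in $J\cup K(J)$. Thus $p\in\Gamma(J)=J$, a contradiction.
\end{proof}

\section{A single level mapping for nested definitions}\label{sec:levels}

Fix $\FD$ and $O$. We assign an integer level $l_i$ to each $p_i$, a level $l_0$ to falsity and a level $l_{n+1}$ to truth. Levels act as degrees of truth. The level $[\psi]$ of a subformula of a body is given by
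\[
[p_j]=l_j,\qquad [\psi\land\chi]=\min([\psi],[\chi]),\qquad [\psi\lor\chi]=\max([\psi],[\chi]).
\]
An open literal or truth constant has level $l_{n+1}$ if it is true in $O$, and level $l_0$ otherwise. The \emph{body levels} are
\begin{equation}\label{eq:body}
b_i(l)=\min\bigl(l_{n+1},\max(l_0,[\varphi_i])\bigr)\quad(1\leq i\leq n),\qquad b_{n+1}(l)=l_0 .
\end{equation}
We also put $s_{n+1}=1$. A GFD rule will place its head above its body, and an LFD rule will place it below. Nesting is expressed by asking each rule to cross a gap between consecutive integers that no earlier rule crosses.

\begin{definition}[level mapping]\label{def:level}
Given integer pairs $(b_i,l_i)$ for $1\leq i\leq n+1$, the \emph{span} of $i$ is
\[
S_i=\{c\in\mathbb Z\mid \min(b_i,l_i)\leq c<\max(b_i,l_i)\}.
\]
A \emph{cut} for $i$ is an element of $S_i\setminus(S_1\cup\dots\cup S_{i-1})$. The pairs are \emph{admissible} if every $i$ satisfies $s_i(l_i-b_i)>0$ and has a cut. A vector $l=(l_0,\dots,l_{n+1})$ is a \emph{level mapping} for $\FD$ and $O$ if the pairs $(b_i(l),l_i)$ are admissible.
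\end{definition}

We will repeatedly use that $c\notin S_j$ holds exactly when $b_j$ and $l_j$ are on the same side of $c$, that is, both at most $c$ or both greater than $c$.

\begin{example}
Consider
\[
\gfd{p_2\rul p_1\\ \lfd{p_1\rul p_1\lor(a\land p_2)}}.
\]
If $a$ is true, $(l_0,l_1,l_2,l_3)=(0,1,3,2)$ is a level mapping. Its spans are $\{1\}$, $\{1,2\}$, $\{0,1\}$, and its cuts are $1,2,0$. Both atoms lie above the last cut, and both are true. If $a$ is false, $(1,0,2,3)$ is a level mapping, with spans $\{0\}$, $\{1\}$, $\{1,2\}$ and cuts $0,1,2$. Neither atom lies above the last cut, and both are false.
\end{example}

\subsection{Soundness}

\begin{lemma}\label{lem:cycle}
Let the pairs $(b_i,l_i)$ be admissible. If $b_j\leq l_k$ for every edge $(j,k)$ of a directed cycle on $[1,n]$, then the largest vertex of the cycle has sign $1$.
\end{lemma}

\begin{proof}
Let $i$ be the largest vertex and $c$ a cut for $i$. If $s_i=-1$, then $l_i\leq c<b_i$. Along an edge $(j,k)$, $b_j>c$ implies $l_k>c$. If $k\neq i$, this implies $b_k>c$, because $c\notin S_k$. Going once around the cycle gives $l_i>c$, a contradiction.
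\end{proof}

\begin{proposition}\label{prop:sound}
If $l$ is a level mapping and $c$ is a cut for $n+1$, then $\FD(O)=\{p_i\mid l_i>c\}$.
\end{proposition}

\begin{proof}
Write $b_i=b_i(l)$ and $X=\{p_i\mid l_i>c\}$. We have $l_0\leq c<l_{n+1}$. If $p_i\in X$, then $b_i>c$, since $c\notin S_i$. By \eqref{eq:body}, $l_0<b_i\leq l_{n+1}$ and $b_i\leq[\varphi_i]$.

Take as successors of $p_i$ the atoms $p_j$ in $\varphi_i$ with $l_j\geq b_i$. They belong to $X$. By induction on subformulas, a subformula of $\varphi_i$ has level at least $b_i$ iff $O$ and these successors make it true. In particular they make $\varphi_i$ true. Lemmas~\ref{lem:cycle} and~\ref{lem:just} now give $X\subseteq\FD(O)$.

For the converse, negate all levels and exchange the indices $0$ and $n+1$. The result is a level mapping for the dual definition, whose spans are the images of the old ones under $x\mapsto-x-1$. The atoms above its cut $-c-1$ are those outside $X$. By the first part they belong to the value of the dual, so they are not in $\FD(O)$.
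\end{proof}

\subsection{Existence and uniqueness}

We compare level mappings with the solution of a system with exponential weights, of the kind used to turn parity games into payoff games \cite{J98}. These weights occur only in the proof.

\begin{lemma}\label{lem:exp}
The following system has exactly one integer solution, and this solution is a level mapping:
\begin{equation}\label{eq:exp}
L_0=0,\qquad L_i=b_i(L)+s_i2^i\quad(1\leq i\leq n+1).
\end{equation}
\end{lemma}

\begin{proof}
The system fixes $L_{n+1}=2^{n+1}$. The right-hand sides for $L_1,\dots,L_n$ then define a monotone map of the finite lattice $[-2^n,3\cdot2^n]^n$ into itself, which has a fixpoint. In any solution, $|S_i|=2^i>\sum_{j<i}|S_j|$, so every $i$ has a cut. The sign condition is immediate.

Suppose that $L$ and $L'$ are solutions with $\delta=\max_i(L_i-L'_i)>0$. Let $A\subseteq[1,n]$ be the set of indices attaining $\delta$. For each term $e$ built from the coordinates by $\min$ and $\max$, there is a $j$ with $L_j\geq e(L)$ and $L'_j\leq e(L')$. To find it, descend into an argument that is largest under $L$ at a $\max$, and into one that is smallest under $L'$ at a $\min$.

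Apply this to $e=b_i$ for $i\in A$. Then $L_j-L'_j\geq b_i(L)-b_i(L')=\delta$. Equality must hold, so $j\in A$ and $L_j=b_i(L)=L_i-s_i2^i$. Iterating the step from $i$ to $j$ produces a cycle in $A$ on which the numbers $s_i2^i$ sum to zero. This is impossible for distinct indices. So $L\leq L'$, and by symmetry $L=L'$.
\end{proof}

\begin{theorem}\label{thm:canonical}
For every $\FD$ and $O$, all level mappings are injective and induce the same order on the indices $0,\dots,n+1$. Exactly one level mapping has its values in $[0,n+1]$. In each level mapping, $\FD(O)$ is the set of atoms above any cut for $n+1$.
\end{theorem}

\begin{proof}
Let $l$ be a level mapping. For $1\leq i\leq n+1$, choose $\pi(i)$ with $b_i(l)=l_{\pi(i)}$, taking $\pi(n+1)=0$. Form the undirected multigraph on $[0,n+1]$ with edges $e_i=\{i,\pi(i)\}$.

Consider a nonempty walk without repeated edges. Let $e_i$ be its edge of largest index, and let $c$ be a cut for $i$. The levels along the walk change sides of $c$ at $e_i$ and at no other edge. So the two ends have different levels, and the level rises from start to end iff it rises across $e_i$. In particular the multigraph has no cycle. It has $n+1$ edges and $n+2$ vertices, so it is a tree, and $l$ is injective.

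Define $L$ on this tree by $L_0=0$ and $L_i-L_{\pi(i)}=s_i2^i$. Across each edge, $L$ and $l$ change in the same direction. Along a path, the direction of the total change in $L$ is also that of the edge of largest index. Hence $L$ and $l$ order the indices identically. Since $b_i$ is built from $\min$ and $\max$, it follows that $b_i(L)=L_{\pi(i)}$. Thus $L$ is the unique solution of \eqref{eq:exp}, and the order does not depend on $l$.

A level mapping exists by Lemma~\ref{lem:exp}. Replacing its values by their ranks commutes with $\min$ and $\max$. It also preserves admissibility, since each span is a union of gaps between consecutive values. This gives a level mapping into $[0,n+1]$, and only one injection into $[0,n+1]$ induces the given order. The last assertion is Proposition~\ref{prop:sound}.
\end{proof}

We call the level mapping with values in $[0,n+1]$ \emph{canonical}.

\section{Satisfiability of FO(FD)}\label{sec:sat}

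Difference logic, PC(DL), consists of the Boolean combinations of propositional variables and \emph{difference constraints} $x\leq y+k$, where $x,y$ are integer variables and $k$ is an integer constant. Adding the same number to all integer variables preserves every formula. We therefore single out a \emph{ground variable} $z$ and consider only assignments with $z=0$.

\subsection{Grounding}

As in \cite{HDD}, FO(FD) theories are taken to be function free. Given a finite domain, one instantiates the rules and expands quantifiers into conjunctions and disjunctions. The models of the theory on that domain are the models of the resulting PC(FD) theory \cite[Section~4.1]{HDD}. It remains to reduce PC(FD).

\subsection{Reduction to difference logic}

For a definition $\FD$ with $n$ rules, we introduce integer variables $l_0,\dots,l_{n+1}$, and $b_i,c_i,\alpha_i,\beta_i$ for $1\leq i\leq n+1$. A numeral $a\in[0,n+1]$ stands for a variable $z_a$, constrained by $z_0=z$ and $z_{a+1}=z_a+1$.

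\subsubsection{Body constraints}

The first two groups of constraints are:
\begin{itemize}
\item[(C1)] $b_i=b_i(l)$ for $1\leq i\leq n+1$;
\item[(C2)] $p_i\equiv(l_i>c_{n+1})$ for $1\leq i\leq n$.
\end{itemize}
To express (C1), use one integer variable for each subterm of \eqref{eq:body}. An equation $y=\min(x,x')$ becomes
\[
y\leq x\ \land\ y\leq x'\ \land\ (x\leq y\lor x'\leq y),
\]
and $\max$ is treated dually. The variable $y$ of an open literal $o$ is constrained by $(o\land y=l_{n+1})\lor(\neg o\land y=l_0)$. The total size is linear in that of $\FD$, and the new variables are determined by $l$ and $O$.

\subsubsection{Admissibility constraints}

Stating $c_i\notin S_j$ for all $j<i$ would take quadratic size. Instead we describe a process that starts with the singletons of $[0,n+1]$ and, at time $i$, merges the adjacent blocks $[\alpha_i,c_i]$ and $[c_i+1,\beta_i]$. We record it in two lists of $2n+2$ triples, each giving the ends of an interval and a time:
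\begin{align*}
\text{supplies:}\quad &(a,a,0)\ \text{ for }0\leq a\leq n+1,\qquad(\alpha_i,\beta_i,i)\ \text{ for }1\leq i\leq n;\\
\text{demands:}\quad &(\alpha_i,c_i,i)\ \text{ and }\ (c_i+1,\beta_i,i)\ \text{ for }1\leq i\leq n+1.
\end{align*}
The remaining conditions do not depend on the rule bodies:
\begin{itemize}
\item[(C3)] $\alpha_i\leq b_i\leq c_i<l_i\leq\beta_i$ if $s_i=1$, and $\alpha_i\leq l_i\leq c_i<b_i\leq\beta_i$ if $s_i=-1$;
\item[(C4)] some bijection matches every supply to a demand with the same interval and a later time.
\end{itemize}

\begin{lemma}\label{lem:blocks}
Integer pairs $(b_i,l_i)$, $1\leq i\leq n+1$, extend to a solution of (C3) and (C4) iff they are admissible and all their entries lie in $[0,n+1]$. In that case $\alpha_i,c_i,\beta_i$ are unique and lie in $[0,n+1]$, each $c_i$ is a cut for $i$, and the supplies have pairwise different intervals.
\end{lemma}

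\begin{proof}
Assume (C3) and (C4). For $0\leq i\leq n$, let $\mathcal B_i$ consist of the intervals of the supplies of time at most $i$ that are matched to demands of time greater than $i$. Then $\mathcal B_0$ is the partition into singletons. The two demands of time $i$ are matched to members of $\mathcal B_{i-1}$, and for $i\leq n$, $\mathcal B_i$ arises by replacing these by their union. By induction,
\begin{quote}
$(**)$ $\mathcal B_i$ is the partition of $[0,n+1]$ into intervals in which $c$ and $c+1$ share a block iff $c\in\{c_1,\dots,c_i\}$.
\end{quote}
Moreover, $[\alpha_i,\beta_i]$ is the union of the two different blocks of $\mathcal B_{i-1}$ that contain $c_i$ and $c_i+1$. Every earlier supply lies within a single block of $\mathcal B_{i-1}$. So the supplies have different intervals. Since $b_j,l_j\in[\alpha_j,\beta_j]$, it also follows that $c_i\notin S_j$ for $j<i$. Together with (C3), this shows that $c_i$ is a cut, that the pairs are admissible and that all values lie in $[0,n+1]$.

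Now assume that the pairs are admissible with entries in $[0,n+1]$. The sets of cuts for $1,\dots,n+1$ are $n+1$ disjoint nonempty subsets of $[0,n]$. So each $i$ has exactly one cut $c_i$, and $S_1\cup\dots\cup S_i=\{c_1,\dots,c_i\}$. By the first part, this leaves at most one choice of $\alpha_i$ and $\beta_i$. Define $\mathcal B_i$ by $(**)$, and let $[\alpha_i,\beta_i]$ be the block created at time $i$. It contains $b_i$ and $l_i$ because $S_i\subseteq\{c_1,\dots,c_i\}$, which gives (C3). Every block created before time $n+1$ takes part in exactly one later merge, which gives (C4).
\end{proof}

\subsubsection{Eliminating the bijection}

A \emph{sorting network} is a fixed sequence of compare-and-exchange operations that sorts every input. Ajtai, Koml\'os and Szemer\'edi \cite{AKS} give networks for $m$ inputs with $O(m\log m)$ comparators, constructible in polynomial time.

Pass each of the two lists through such a network, ordering triples lexicographically by their first two components. A comparator gets six new variables for its outputs, and exchanges its inputs iff they are strictly out of order. This is a PC(DL) formula of constant size that determines the outputs from the inputs. At each output position, require that supply and demand have the same interval and that the supply has the smaller time.

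These constraints imply (C4). Conversely, if (C3) and (C4) hold, the intervals in each list are pairwise different by Lemma~\ref{lem:blocks}. The bijection must then pair equal positions of the sorted lists, so the output constraints hold.

Let $\DL(\FD)$ consist of (C1)--(C3), the two networks with their output constraints, and the constraints on numerals. For a theory $T$, obtain $\DL(T)$ by replacing each member $\FD$ of $T$ that is a definition by $\DL(\FD)$. Different members share no integer variable except $z$.

\begin{theorem}\label{thm:main}
Let $T$ be a PC(FD) theory of size $N$ with $n$ rules and any nesting depth. Then $\DL(T)$ has size $O(N+n\log n)$, uses only the constants $-1,0,1$, and is computable in polynomial time. Restriction to the atoms of $T$ is a bijection from the models of $\DL(T)$ with $z=0$ onto the models of $T$. In these models all integer variables lie in $[0,n+1]$.
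\end{theorem}

\begin{proof}
The claims on size, constants and time follow from the construction. Fix a definition $\FD$ in $T$ and an interpretation $O$ of its open atoms. By Lemma~\ref{lem:blocks}, a vector $l$ extends to a solution of (C1), (C3) and (C4) iff it is the canonical level mapping, which exists and is unique by Theorem~\ref{thm:canonical}. The same lemma determines $\alpha_i,c_i,\beta_i$. These values determine the variables of the subterms and the networks, and all lie in the stated range. As $c_{n+1}$ is a cut for the last index, (C2) says that the set of true defined atoms is $\FD(O)$.

So a model of $\FD$ has exactly one extension to a model of $\DL(\FD)$ with $z=0$, and any other interpretation has none. The extensions for different definitions share only $z$, which proves the theorem.
\end{proof}

The networks of \cite{AKS} have large constants. Batcher's networks \cite{Batcher} give the same bijection with size $O(N+n\log^2n)$ and small constants. Alternatively, (C4) can be expressed by a permutation network \cite{Waksman} with one propositional variable per switch. This keeps size $O(N+n\log n)$ with small constants, and only the variables inside the network lose their uniqueness.

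\section{A lower bound for local translations}\label{sec:lower}

The lower bound already holds for conjunctive rules. Consider a chain of $n$ nested definitions. The $i$-th from the inside has $p_i$ as its only local atom, and is a GFD iff $i$ is even. A directed graph $E$ on $[1,n]$ specifies the rules $p_i\rul\bigwedge_{(i,j)\in E}p_j$. Call $E$ \emph{even} if the largest vertex of every cycle is even. All atoms are true iff $E$ is even: apply Lemma~\ref{lem:just} to $E$ if it is even, and otherwise to an offending cycle and the dual definition.

\begin{definition}[local translation]
A \emph{local translation} for $n$ atoms consists of PC(DL) formulas $F$ and $\theta_{ij}$ and pairwise disjoint sets $X_i$ and $X_{ij}$ of integer or propositional variables other than $z$, for $i,j\in[1,n]$, such that:
\begin{enumerate}
\item $\theta_{ij}$ uses only $z$ and variables of $X_i\cup X_j\cup X_{ij}$;
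\item $F$ may use any variables outside the sets $X_{ij}$;
\item for every $E$, the formula $\Phi(E)=F\land\bigwedge_{(i,j)\in E}\theta_{ij}$ is satisfiable iff $E$ is even.
\end{enumerate}
It has \emph{range} $n^\kappa$ if every satisfiable $\Phi(E)$ has a model with $z=0$ and all integers in $[-n^\kappa,n^\kappa]$.
\end{definition}

The number of variables per atom is unrestricted, and the formulas may depend on $n$, $i$ and $j$ in any way. With all atoms asserted true, the weak constraints of \cite{HDD} and the encoding of \cite{HKLN} have this shape on these inputs. Formulas of polynomial size with polynomially bounded constants have polynomial range, since a consistent system of difference constraints is solved by shortest-path distances. Some bound on the range is needed, because $\theta_{ij}=(x_i\leq x_j+(-2)^i)$ with $F=\Tr$ is a local translation.

\begin{proposition}\label{prop:local}
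There is a local translation of range $n+1$ in which $\Phi(E)$ has size $O(|E|+n\log n)$.
\end{proposition}

\begin{proof}
Let $F$ express (C3) and (C4) as above, let $X_i=\{b_i,l_i\}$, and let $\theta_{ij}$ be $b_i\leq l_j$. If $\Phi(E)$ is satisfiable, $E$ is even by Lemmas~\ref{lem:blocks} and~\ref{lem:cycle}. If $E$ is even, all atoms are true, so the canonical level mapping has $l_j>l_0$ for all $j\geq1$. Then $b_i(l)\leq\max(l_0,l_j)=l_j$ for each $(i,j)\in E$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $\kappa\geq1$ there is an $\varepsilon>0$ such that the following holds for all large $n$. In every local translation of range $n^\kappa$, some graph $E$ with at most $n$ edges has a formula $\Phi(E)$ of size at least $\varepsilon n\log n$.
\end{theorem}

We will show that a smaller translation yields short labels for the leaves of a randomly weighted forest, from which the weights of many common ancestors can be recovered. An entropy form of the tree argument of Gavoille, Peleg, P\'erennes and Raz \cite{GPPR} then excludes such labels.

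\begin{proof}
Put $\varepsilon=10^{-5}/(\kappa+1)$ and
\[
h=\Bigl\lfloor\frac{\log n}{11}\Bigr\rfloor,\qquad u=2^h,\qquad D=hu,\qquad r=\Bigl\lfloor\frac{n}{16D}\Bigr\rfloor,\qquad R=Dr .
\]
Throughout, $n$ is large, so that $r\geq u^8$ and $n/17\leq R\leq n$. Let $E_0$ have edges in both directions within each pair $\{4j-2,4j\}$, $1\leq j\leq n/8$. Suppose that $\Phi(E_0)$ has size less than $\varepsilon n\log n$. Let $V_i$ be the set of variables of $X_i$ that occur in $\Phi(E_0)$. For $i>n/2$, these are the variables of $X_i$ that occur in $F$.

\medskip\noindent\emph{Step 1: choice of vertices.}
We have $\sum_i|V_i|<\varepsilon n\log n$. So we can fix $u^8$ of the pairs in which both vertices satisfy $|V_i|\leq17\varepsilon\log n$. Also, at most $n\log n/u^2\leq r$ vertices have $|V_i|>u^2$.

Take $2D$ consecutive blocks of $4r$ vertices above $n/2$. For each $g\in[1,D]$, choose $r$ odd vertices in block $2g-1$, the \emph{separators of weight $g$}, and $r$ even vertices in block $2g$, the \emph{queries of weight $g$}. Choose them all with $|V_i|\leq u^2$. A query is larger than a separator iff its weight is at least that of the separator.

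\medskip\noindent\emph{Step 2: a family of even graphs.}
Take an ordered forest of $u^7$ complete binary trees of height $h$. It has $m_i=2^iu^7$ nodes at depth $i$. Give each leaf $a$ its own pair from Step~1, and call the two vertices its \emph{anchor} $\bar a$ and its \emph{port} $\hat a$.

A \emph{weighting} $W$ gives each node of depth $i<h$ one of the $u$ weights in $[(h-1-i)u+1,(h-i)u]$. Thus weights increase towards the roots. Let $Z_g$ be the set of nodes of weight $g$. Call $W$ \emph{balanced} if $|Z_g|\geq m_i/(2u)$ for each depth $i<h$ and each weight $g$ available at that depth. By the Chernoff bound, a uniformly random weighting is balanced with probability at least $1/2$. Fix a balanced $W$ until Step~5.

Give each internal node $v$ its own separator $o_v$ of weight $W(v)$. The \emph{core vertices} are the anchors, the ports and these separators. The \emph{core edges} are $\bar a\to\hat a$ and $\hat a\to\bar a$ for each leaf $a$, together with $\bar b\to o_v$ and $o_v\to\bar a$ for each leaf $b$ under the right child and each leaf $a$ under the left child of $v$. We say that such a pair $(a,b)$ \emph{splits at} $v$.

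A \emph{placement} $\sigma$ maps each query $q$ of weight $g$ to a node $\sigma(q)\in Z_g$. The graph $E_\sigma$ has the core edges, and edges in both directions between each query $q$ and the ports of all leaves under $\sigma(q)$.

Each $E_\sigma$ is even. Otherwise the largest vertex of some cycle is a separator $o_v$. Divide the sequence of all leaves at the boundary between the two subtrees of $v$. At $o_v$ the cycle crosses this boundary from right to left. Separators only lead leftwards, so it crosses back at a query $q$. Then $\sigma(q)$ is $v$ or an ancestor of $v$, and hence $q>o_v$, a contradiction.

\medskip\noindent\emph{Step 3: traces and labels.}
For each $\sigma$, choose a model of $\Phi(E_\sigma)$ within the range. Its \emph{trace} records the truth values of all propositional variables and difference constraints of $F$, and the values of $V_i$ for every core vertex $i$. The number of traces is at most
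\[
2^{\varepsilon n\log n}\,(2n^\kappa+1)^{3u^{10}}\leq 2^{\varepsilon n\log n+n}.
\]
Fix a trace. Every assignment to the variables of $F$ that agrees with it satisfies $F$. For a query $q$, let $Q_q$ be the set of assignments to $V_q$ that lie within the range and extend to such an assignment.

The propositional part of $Q_q$ is fixed. Its integer part is a projection of the solution set of a conjunction of difference constraints. Here we use that negated difference constraints, fixed values and bounds can all be written as difference constraints, given $z=0$. Fourier--Motzkin elimination preserves this form and is exact for it over the integers. Hence $Q_q$ is determined by its propositional part and the maxima of the pairwise differences of its integer variables and $z$. It can be described in $O(u^4\log n)$ bits.

The \emph{label} $\lambda(a)$ of a leaf is the assignment to $V_{\hat a}$ in the trace. Say that $(q,Q_q)$ \emph{links} $a$ to $b$ if $\theta_{\hat aq}\land\theta_{q\hat b}$ is satisfied by an assignment that extends $\lambda(a)$, $\lambda(b)$ and some member of $Q_q$. This depends only on $q$, $Q_q$, $a$, $b$ and the two labels. We claim:
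\begin{quote}
$(\dagger)$ If $(a,b)$ splits at $v$ and $(q,Q_q)$ links $a$ to $b$, then $q$ has weight at least $W(v)$.
\end{quote}
To see this, consider the cycle
\[
\hat a\to q\to\hat b\to\bar b\to o_v\to\bar a\to\hat a .
\]
Satisfy the formulas of its first two edges by the linking assignment. Satisfy those of its four core edges by a model that produced the trace. Satisfy $F$ by extending the chosen member of $Q_q$ in agreement with the trace. Apart from $z$, a variable shared by two of these three parts lies in $V_q$ or in $V_i$ for a core vertex $i$. For the ports, this holds because their only core edges belong to $E_0$. So the three assignments are compatible, and $\Phi$ of the cycle is satisfiable. The cycle is therefore even, which means that $q>o_v$. This proves $(\dagger)$.

\medskip\noindent\emph{Step 4: a few queries account for many nodes.}
Given a trace, a query $q$ of weight $g$ \emph{serves} $v\in Z_g$ if $(q,Q_q)$ links $a$ to $b$ whenever $(a,b)$ splits at $v$. In the trace of $\sigma$, each $q$ serves $\sigma(q)$.

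For each trace and each $g$, build a list of queries and a set $Y_g\subseteq Z_g$, both initially empty. While some query of weight $g$ serves at least $|Z_g|/u$ nodes outside $Y_g$, list the first such query and add the nodes it serves to $Y_g$. At most $u$ queries are listed. Put $Y=\bigcup_gY_g$, and call $g$ \emph{bad} if $|Y_g|<|Z_g|/2$.

We claim that some trace has fewer than $D/2$ bad weights. Suppose not, and choose $\sigma$ uniformly at random. For a fixed set $Y$ with at least $D/2$ bad weights, the number of queries with $\sigma(q)\notin Y$ is a sum of independent indicators with mean at least $R/4$. It is below $R/8$ with probability at most $e^{-R/32}$. There are at most $2^{u^8}$ sets $Y$, so with probability $1-o(1)$ this happens for none of them. In that case the trace of $\sigma$ itself has at least $R/8$ queries $q$ that serve $\sigma(q)$ and satisfy $\sigma(q)\notin Y$.

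For a fixed trace, however, each query has these two properties with probability less than $1/u$, independently, by the stopping rule. The probability that some trace has at least $R/8$ such queries is therefore at most
\[
2^{\varepsilon n\log n+n}\cdot2^R\cdot u^{-R/8}\leq2^{\varepsilon n\log n+2n-hn/136}=o(1).
\]
This contradiction proves the claim.

Select such a trace. Let the \emph{advice} $A$ consist of the pairs $(q,Q_q)$ for its listed queries. It takes $O(Du\cdot u^4\log n)=o(u^7)$ bits. By $(\dagger)$, if $v\in Y$ and $(a,b)$ splits at $v$, then $W(v)$ is the least weight of a listed query that links $a$ to $b$. So $W(v)$ can be recovered from $A$, $a$, $b$, $\lambda(a)$ and $\lambda(b)$ by a rule that does not depend on $W$.

\medskip\noindent\emph{Step 5: entropy.}
Now let $W$ be uniformly random. If it is balanced, take $A$, $Y$ and $\lambda$ from Step~4. Otherwise let $A$ and $Y$ be empty and use fixed labels. The entropy of $A$ is at most $u^7$, and that of each label is at most
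\[
B=17\varepsilon\log n\cdot\log(2n^\kappa+1)\leq17\cdot10^{-5}\log^2n .
\]
Let $\rho_i$ be the expected fraction of the nodes of depth $i$ that lie in $Y$. For balanced $W$, every weight that is not bad contributes at least $1/(4u)$ to the fraction at its depth. Hence
\[
\sum_{i<h}\rho_i\geq\frac12\cdot\frac D2\cdot\frac1{4u}=\frac h{16}.
\]

Let $W_i$ be the vector of weights at depth $i$, and let $U_i=(A,W_0,\dots,W_{i-1})$. For $w\in\{0,1\}^{h-i}$, let $\Lambda_w$ list the labels of the $m_i$ leaves reached from the nodes of depth $i$ by following the directions $w$. Let $\eta_i$ be the average of $H(\Lambda_w\mid U_i)/m_i$ over these words. Then $\eta_0\leq B$ and $\eta_h\geq0$.

For $i<h$ and $w$ of length $h-i-1$, the list $\Lambda_w$ consists of $\Lambda_{0w}$ and $\Lambda_{1w}$. Therefore
\begin{equation}\label{eq:entropy}
H(\Lambda_{0w}\mid U_i)+H(\Lambda_{1w}\mid U_i)\geq H(\Lambda_w\mid U_i)=H(\Lambda_w\mid U_{i+1})+I(\Lambda_w;W_i\mid U_i).
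\end{equation}
The weights are independent and have entropy $h$ each, so $H(W_i\mid U_i)\geq m_ih-u^7\geq m_i(h-1)$. Given $A$ and $\Lambda_w$, the vector $W_i$ is specified by one bit per node for membership of $Y$, together with the weights of the nodes outside $Y$. So $H(W_i\mid\Lambda_w,U_i)\leq m_i(1+(1-\rho_i)h)$. The mutual information in \eqref{eq:entropy} is thus at least $m_i(\rho_ih-2)$.

Averaging \eqref{eq:entropy} over $w$ and dividing by $m_{i+1}=2m_i$ gives $\eta_i\geq\eta_{i+1}+\rho_ih/2-1$. Summing over $i$,
\[
B\geq\frac{h^2}{32}-h=\Bigl(\frac1{3872}-o(1)\Bigr)\log^2n .
\]
This contradicts the upper bound on $B$, so $E_0$ is the required graph.
\end{proof}

\section{Applications}\label{sec:app}

By Theorem~\ref{thm:main}, the models of an FO(FD) theory on a finite domain can be enumerated or counted as the models of a difference logic theory with $z=0$. No projection or removal of duplicates is needed. The same holds for a propositional target.

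\begin{corollary}
A PC(FD) theory of size $N$ with $n$ rules can be translated in polynomial time into a CNF formula of size $O(N\log n+n\log^2n)$ whose models restrict bijectively to those of the theory.
\end{corollary}

\begin{proof}
Set $z=0$ and write every integer variable of $\DL(T)$ with $\lceil\log(n+2)\rceil$ bits. Each difference constraint is computed by a circuit of size $O(\log n)$. Introduce a variable for each gate and connective, with clauses that define it exactly.
\end{proof}

The reduction also applies to parity games, and through them to model checking for the $\mu$-calculus.

\begin{corollary}
From a parity game with $n$ vertices and $m$ edges one can construct in polynomial time a PC(DL) formula of size $O(m+n\log n)$, with constants in $\{-1,0,1\}$, that has exactly one model with $z=0$. This model gives the winning regions and positional winning strategies of both players.
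\end{corollary}

\begin{proof}
We use the convention that the largest recurring priority decides a play. Number the vertices by nondecreasing priority and nest one definition per vertex in this order, using a GFD for even priorities. The body of a vertex is the disjunction of its successors if Even owns it, and their conjunction otherwise. There are no open atoms, so Theorem~\ref{thm:main} gives a unique model.

Let Even always move to the successor of highest level. From a true vertex $i$, every move to a vertex $j$ that is consistent with this strategy has $l_j\geq[\varphi_i]\geq b_i>c_{n+1}$. So play stays among the true vertices, and by Lemma~\ref{lem:cycle} Even wins. Dually, Odd wins from the false vertices by moving to the successor of lowest level.
\end{proof}

For many first-order theories the reduction is linear. Fix a theory whose defined predicates have arity at most $a$. On a domain of size $t$, it has $n=O(t^a)$ ground rules. If its grounding has size $N=\Omega(t^{a+1})$, then $n\log n=o(N)$. For large domains the reduction then exceeds the grounding by an absolute constant factor, whatever the nesting depth. The full grounding of the fairness condition in \cite{HDD} is an example, with $a=1$.

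\section{Conclusions and related work}\label{sec:con}

We have shown that a single canonical level mapping certifies both the true and the false atoms of an arbitrarily nested ground definition. It gives a one-to-one reduction to difference logic of size $O(N+n\log n)$. Among local translations of polynomial range, the term $n\log n$ is necessary even without uniqueness.

The lower bound does not cover translations that inspect the whole dependency graph. We leave open whether these can achieve linear size with small constants. For sparse theories of depth $d=o(\log n)$, encodings of size $O(Nd)$ remain smaller than ours when uniqueness is not required. Our results concern size and the correspondence of models, and we have not measured solver performance.

Level mappings in difference logic, and constraints that make them unique for normal programs, are due to Niemel\"a \cite{Niemela} and Janhunen, Niemel\"a and Sevalnev \cite{JNS}. The closest work on nested fixpoints is \cite{HDD} and \cite{HKLN}. The latter encodes the tuples of ranks of Jurdzi\'nski's progress measures \cite{J00}. Such tuples also underlie the recent transformation of Kura and Unno \cite{KU}, which, unlike ours, applies to infinite domains.

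The system \eqref{eq:exp} combines known ideas: exponential weights for priorities \cite{J98}, the ordering of vertices by path valuations \cite{VJ}, and the option of stopping a play \cite{BV}. Loho, Maat and Skomra \cite{LMS} show that fixed weights that reproduce the parity of every cycle may have to be exponentially large. Definition~\ref{def:level} avoids them by characterizing only the order that they induce. Checking supplies against demands by sorting is a standard device in nondeterministic simulations \cite{GS}.

Step~5 of the lower bound adapts \cite{GPPR} to labels that come with shared advice and work for only a fraction of the nodes. Steps~1--4 extract such labels from a translation whose global formula is arbitrary.

\end{document}
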